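# Tight Deployment Bounds Beyond Contraction in χ²-Sensitive Performative Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative prediction, a deployed model changes the data on which it will be retrained, and the goal is a stable model that retraining leaves unchanged. When this response is Lipschitz in $\chi^2$ divergence, retraining converges if a sensitivity ratio $\rho$ is below one. We determine what unrestricted use of past datasets achieves on both sides of this threshold. For strongly convex losses with bounded gradients, the optimal number of deployments needed to find a $\delta$-stable model is $\Theta(\log(1/\delta))$ for $\rho\le1$, $\Theta(\log^2(1/\delta))$ for $1<\rho<\sqrt2$, and $\Theta(\delta^{-(k-1)})$ for $\sqrt k<\rho<\sqrt{k+1}$ with $k\ge2$. These bounds do not depend on the number of parameters, and the lower bounds hold for all randomized algorithms. For vector-valued predictors on $p$ features and $\rho>1$, the same law holds with $p\rho^2$ in place of $\rho^2$. We also give two explicit methods. One converges at a universal linear rate for all $\rho\le1$. The other uses only finite samples and has polynomial cost for every fixed $\rho$.

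## 1 Introduction

Credit scores, medical risk models and recommendations alter the behavior they are meant to predict. An institution that uses such a model learns its effect only by releasing it, and each release is costly. It therefore matters how many deployments are needed to reach a model that is optimal for the data it induces.

The standard procedure is Repeated Risk Minimization (RRM), which refits the model to the latest data (Perdomo et al., 2020). Building on Mofakhami et al. (2023), Khorsandi et al. (2024) analyze it under $\chi^2$ sensitivity and obtain the contraction factor $\rho=\sqrt\epsilon M/\gamma$. They then ask whether older datasets can speed up convergence or enlarge the class of solvable problems. For this purpose they introduce Affine Risk Minimizers (ARM), which train on affine combinations of past distributions.

We answer both questions, allowing any use of the history. Our starting point is that $\chi^2$ sensitivity and bounded gradients constrain retraining much more than a Lipschitz condition does. Roughly, $\rho^2$ bounds the *sum* of the squared expansion factors over orthogonal directions. Above the contraction threshold it therefore acts as a dimension. The expanding directions can vary from model to model, and much of the proof consists of showing that this variation costs only a constant factor.

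**Contributions.** ① For $\rho\le1$, we give a two-snapshot method whose linear rate is an absolute constant. ② For every fixed $\rho$, we show that finite-sample retraining with restarts has polynomial, dimension-free cost. ③ We give a deployment-optimal algorithm beyond the threshold. ④ We prove matching lower bounds for all algorithms. For a strongly convex loss in any number of parameters, the result is the following.

| Sensitivity | Deployments necessary and sufficient |
|---|---|
| $0<\rho\le 1$ | $\Theta(\log(1/\delta))$ |
| $1<\rho<\sqrt2$ | $\Theta(\log^2(1/\delta))$ |
| $\sqrt k<\rho<\sqrt{k+1}$, $k=2,3,\dots$ | $\Theta(\delta^{-(k-1)})$ |

## 2 Related Work

The closest work is Khorsandi et al. (2024), whose lower bounds cover RRM and ARM. Their Lemma 1 states that averaging two snapshots contracts whenever $\rho<2/\sqrt3$. Our lower bounds contradict that lemma, and Section 6 locates the error in its proof. From their paper we use only the RRM upper bound.

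Under Wasserstein sensitivity, retraining can be an arbitrary Lipschitz map. In high dimension, history then cannot improve the geometric rate of a contraction (Park and Ryu, 2022). Just above the threshold, finding a stable model is PPAD-hard and needs $2^{\Omega(d)}$ queries (Anagnostides et al., 2026). Farina and Perdomo (2026a,b) avoid this hardness by returning mixtures of models. Their cutting-plane method uses $\widetilde O(d\log(1/\delta))$ deployments, and yields a single model when the Wasserstein ratio is at most one. Hardt (2026) treats strong feedback with affine structure. We return a single model for nonlinear responses at any $\chi^2$ sensitivity. This is compatible with the hardness results, because the two ratios differ: our embedding of a general $d$-dimensional map multiplies its Lipschitz constant by about $\sqrt d$.

Several tools are borrowed. Divide and conquer for Brouwer fixed points is developed by Hirsch et al. (1989) and Chen and Deng (2008), and we use the randomized lower bound of Chen and Teng (2007). Our $\log^2$ instance adapts the idea behind the herringbone construction of Etessami et al. (2020). The algorithm combines Lipschitz elimination (Shubert, 1972) with balls of random radius (Calinescu et al., 2005). Dimension-free accuracy of strongly convex empirical minimizers is classical (Shalev-Shwartz et al., 2009). Cone conditions are a standard route to rectifiability (Mattila, 1995; Naples, 2020). We make that route quantitative and dimension-free with a perceptron argument (Novikoff, 1962).

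## 3 Performative Stability and Deployment Complexity

A data point is $z=(x,y)$. Predictors have the form $f_\theta(x)=\theta\phi(x)\in\mathbb R^d$, where $\phi(x)\in\mathbb R^p$ satisfies $|\phi(x)|\le1$ and $\theta$ lies in a nonempty compact convex set $\Theta\subset\mathbb R^{d\times p}$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\ell(\theta;z)=\ell(f_\theta(x),y)$.

We call $p=1$, $\phi\equiv1$ the **parametric case**. Here $f_\theta=\theta$ and $y$ may stand for the whole data point. This case covers strongly convex losses in $d$ parameters, such as ridge-regularized logistic regression, with sensitivity measured in parameter distance. Both $\chi^2$ lower bounds of Khorsandi et al. use it.

Deploying $\theta$ induces a distribution $D(\theta)$. For a distribution $P$, let $A(P)$ be the minimizer of $\mathbb E_P\ell(\cdot\,;z)$ over $\Theta$, with ties broken by least norm. The retraining map and its residual are

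$$G(\theta)=A(D(\theta)),\qquad r(\theta)=|G(\theta)-\theta|.$$

A model is *stable* if $r(\theta)=0$ and *$\delta$-stable* if $r(\theta)\le\delta$. RRM iterates $G$. We also set

$$\Gamma_P=\mathbb E_P[\phi\phi^\top],\qquad \|v\|_P^2=\mathbb E_P|v\phi(x)|^2,\qquad \|v\|_\theta=\|v\|_{D(\theta)}.$$

The following assumptions are those of Khorsandi et al., with norm equivalence expressed through the features.

**Assumption 1** (*$\chi^2$ sensitivity*). For all $\theta,\theta'\in\Theta$, $\chi^2(D(\theta'),D(\theta))\le\epsilon\|\theta'-\theta\|_\theta^2$, where $\chi^2(Q,P)=\mathbb E_P(dQ/dP-1)^2$.

**Assumption 2** (*Norm equivalence*). For all $\theta$, $\Gamma_{D(\theta)}\succeq\kappa^{-2}I$. Thus $|v|/\kappa\le\|v\|_\theta\le|v|$. Necessarily $\kappa\ge\sqrt p$, and in the parametric case we take $\kappa=1$.

**Assumption 3** (*Strong convexity in the prediction*). Each $\ell(\cdot,y)$ is differentiable and $\gamma$-strongly convex.

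**Assumption 4** (*Bounded gradient*). For all $z$ and $\theta\in\Theta$, $|\nabla_{\hat y}\ell(f_\theta(x),y)|\le M$.

Let $\rho=\sqrt\epsilon M/\gamma>0$. We multiply predictions by $\gamma/M$ and the loss by $\gamma/M^2$, so that from now on $\gamma=M=1$ and $\epsilon=\rho^2$.

The learner knows $\Theta,\phi,\ell,\rho,\kappa$, and each deployment reveals the whole distribution $D(\theta)$. A map $D$ is *admissible* if it satisfies Assumptions 1 and 2. The **deployment complexity** $N(\delta)$ is the least $N$ with the following property. For every $d,\Theta,\phi,\ell$ as above, some randomized algorithm makes at most $N$ deployments and, for every admissible $D$, returns a $\delta$-stable model with probability at least $2/3$.

Asymptotic notation refers to $\delta\to0$. Hidden constants depend only on $p,\rho,\kappa$, and never on $d$.

## 4 Improved Rates up to the Contraction Threshold

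A deployment reveals both $G(\theta)$ and the second moment $S(\theta)$ of the gradients at that model. We define it by the quadratic form

$$|v|_{S(\theta)}^2=\rho^2\,\mathbb E_{D(\theta)}\big\langle\nabla\ell(G(\theta);z),v\big\rangle^2,$$

where $\nabla$ is the gradient in the parameter.

**Lemma 1 (Trace-bounded retraining).** *For $\theta,\theta'\in\Theta$ and $\Delta=G(\theta')-G(\theta)$,*

$$\|\Delta\|_{\theta'}^2\le\|\theta'-\theta\|_\theta\,|\Delta|_{S(\theta)}.\tag{1}$$

*Relative to the Euclidean norm $\|\cdot\|_\theta$, the form $S(\theta)$ has trace at most $p\rho^2$. Moreover, $\operatorname{diam}\Theta\le2\kappa$, and $G$ is $L$-Lipschitz with $L=\kappa^2\rho$.*

The proof is in Appendix A. By Brouwer's theorem, a stable point exists.

In the parametric case with $\rho\le1$, the trace bound leaves room for only one slowly contracting direction. Two snapshots suffice to find it. Start from any $\theta^0\in\Theta$ and let $R_t=2(80/81)^{t/2}$. Round $t$ proceeds as follows.

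1. Deploy $\theta^t$ and compute $\theta'=G(\theta^t)$. If $|\theta'-\theta^t|>2R_t/9$, set $\theta^{t+1}=(\theta^t+\theta')/2$.
2. Otherwise deploy $\theta'$, and compute $b=G(\theta')-\theta'$ and $S=S(\theta')$. If $b=0$, return $\theta'$. If $b\neq0$, set
$$\theta^{t+1}=\Pi\Big(G(\theta')+\frac{R_t}{9}\,\frac{Sb}{|b|_S}\Big),$$
where $\Pi$ is the projection onto $\Theta$.

**Theorem 1 (Universal linear rate).** *In the parametric case with $\rho\le1$, this method either returns an exactly stable model or satisfies $|\theta^t-\theta_{\rm PS}|\le2(80/81)^{t/2}$ for every $t$ and every stable point $\theta_{\rm PS}$.*

The proof is in Appendix B. In the worst case, RRM needs on the order of $1/(1-\rho)$ deployments per digit of accuracy as $\rho\to1$. So does every ARM with nonnegative weights (Appendix F). Theorem 1 removes this factor.

## 5 Using Old Snapshots Beyond Contraction

For $\rho>1$, a stable point may repel population retraining. Sampling noise nevertheless reaches every stable point with inverse-polynomial probability.

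**Theorem 2 (Retraining with restarts).** *Let $\rho$ and $\theta^0\in\Theta$ be arbitrary. Let $\theta^t$ be the empirical risk minimizer on $\lceil9\kappa^44^t\rceil$ fresh samples from $D(\theta^{t-1})$. For every stable point $\theta_{\rm PS}$,*

$$\Pr\big(|\theta^t-\theta_{\rm PS}|\le2\kappa\,2^{-t}\big)\ge2^{-at},\qquad a=2+231\kappa^6\rho^2.$$

*Consequently, for fixed $\rho,\kappa$, a $\delta$-stable model can be found with probability at least $2/3$ using $\operatorname{poly}(1/\delta)$ samples and empirical minimizations, independently of $d$.*

The proof is in Appendix C. To obtain the optimal exponent, we first bound the size of the set $Z_h=\{\theta\in\Theta:r(\theta)\le h\}$.

**Lemma 2 (Dimension of the near-stable set).** *Let $\rho\ge1$ and $k=\lfloor p\rho^2\rfloor$. There is $C=C(p,\rho,\kappa)$ such that, for every $h>0$ and every set $U$ of diameter at most $s$, the set $Z_h\cap U$ is covered by at most $C\max(1,s/h)^k$ balls of radius $Ch$.*

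**Theorem 3 (Upper bound at every sensitivity).** *Let $\rho\ge1$ and $k=\lfloor p\rho^2\rfloor$. Then $N(\delta)=O(\log^2(1/\delta))$ if $k=1$, and $N(\delta)=O(\delta^{-(k-1)})$ if $k\ge2$.*

**Proof Sketch.** The admissible maps that agree with all past datasets form a convex set. Once none of them has a stable point on the boundary of a region, they all give that region the same topological degree. We cut a region of nonzero degree with random spheres, and deploy on the spheres until they are excluded. We then keep a piece of nonzero degree. In a region of diameter $s$, the spheres meet only an $O(h/s)$ expected fraction of the balls in Lemma 2, which lowers the exponent from $k$ to $k-1$. Appendices D and E give the full proofs. □

## 6 Lower Bounds for All Algorithms

**Theorem 4 (Lower bounds).** *Fix $p\ge1$, $\kappa\ge\sqrt p$ and $\rho>0$.*

*(a) $N(\delta)=\Omega(\log(1/\delta))$.*

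*(b) If $p=1$ and $\rho>1$, then $N(\delta)=\Omega(\log^2(1/\delta))$.*

*(c) If $k$ is an integer with $\max(2,p)\le k<p\rho^2$, then $N(\delta)=\Omega(\delta^{-(k-1)})$.*

*The instances use squared loss, a finite data space and a fixed feature distribution. For $p=1$ they belong to the parametric case.*

**Proof Sketch.** We encode a fixed-point problem in small biases of random labels. Each coordinate that expands slightly uses about one unit of the budget $p\rho^2$, while strongly contracting coordinates cost almost nothing. A budget above $k$ therefore suffices for a $k$-dimensional Brouwer problem. A budget above one suffices for a binary search in which each comparison requires its own search along a contracting coordinate. Appendix F gives the full proof. □

For $\rho<1$, RRM contracts by the factor $\rho$ in the norm $\|\cdot\|_{\theta_{\rm PS}}$ (Khorsandi et al., 2024, Theorem 1). Combining this with Theorems 1, 3 and 4 gives our main result.

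**Theorem 5 (Tight deployment complexity).** *If $\rho<1$, or if $\rho=1$ in the parametric case, then $N(\delta)=\Theta(\log(1/\delta))$. If $\rho>1$ and $k<p\rho^2<k+1$ for an integer $k$, then*

$$N(\delta)=\begin{cases}\Theta(\log^2(1/\delta)),&k=1,\\[2pt] \Theta(\delta^{-(k-1)}),&k\ge2.\end{cases}$$

In particular, no algorithm converges linearly on the whole class for any $\rho>1$. This contradicts the two-snapshot recurrence in Lemma 1 of Khorsandi et al., whose hypotheses our instances satisfy. Their proof bounds $\|f_{\theta^t}-f_{\theta^{t-n}}\|^2$ by $nm_t^2$, where $m_t$ is the longest of the last $n$ steps. The triangle inequality gives only $n^2m_t^2$. With this correction, their factor $\sqrt3\rho/2$ for $n=2$ becomes $\rho$.

## 7 Conclusion

Under $\chi^2$ sensitivity, past datasets both accelerate convergence and enlarge the class of solvable problems. In the parametric case they give a universal linear rate up to $\rho=1$ and polylogarithmic cost up to $\rho=\sqrt2$. After that, the cost gains one power of $1/\delta$ each time $\rho^2$ passes an integer, regardless of the number of parameters.

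## A Auxiliary Lemmas and Technical Results

A set is *$h$-separated* if its pairwise distances are at least $h$. We use throughout that $\nabla\ell=(\nabla_{\hat y}\ell)\phi^\top$ has norm at most one.

**Lemma 3 (Comparison of minimizers).** *For distributions $P,Q$ and $\Delta=A(Q)-A(P)$,*

$$\|\Delta\|_Q^2\le(\mathbb E_P-\mathbb E_Q)\langle\nabla\ell(A(P);z),\Delta\rangle .$$

**Proof.** Strong convexity gives $|\Delta\phi|^2\le\langle\nabla\ell(A(Q);z)-\nabla\ell(A(P);z),\Delta\rangle$. Integrate against $Q$. Then use the optimality conditions $\mathbb E_Q\langle\nabla\ell(A(Q);z),\Delta\rangle\le0$ and $\mathbb E_P\langle\nabla\ell(A(P);z),\Delta\rangle\ge0$. □

**Proof of Lemma 1.** Apply Lemma 3 with $P=D(\theta)$ and $Q=D(\theta')$. By Cauchy–Schwarz in $L^2(P)$, its right side is at most $\sqrt{\chi^2(Q,P)}\,|\Delta|_{S(\theta)}/\rho$. Assumption 1 now gives (1). Since $|\Delta|_{S(\theta)}\le\rho|\Delta|$, Assumption 2 gives the Lipschitz bound.

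The matrices $e_ie_j^\top\Gamma_P^{-1/2}$ form an orthonormal basis for $\|\cdot\|_\theta$. Summing over this basis, the trace of $S(\theta)$ is

$$\rho^2\,\mathbb E_P\big[|\nabla_{\hat y}\ell|^2\,\phi^\top\Gamma_P^{-1}\phi\big]\le p\rho^2 .$$

Finally, Assumptions 3 and 4 give $|(\theta-\theta')\phi(x)|\le2$ for all $x$. Hence $|\theta-\theta'|\le2\kappa$. □

**Lemma 4 (Empirical minimizers).** *If $\Gamma_P\succeq\kappa^{-2}I$ and $\hat P$ is the empirical distribution of $n$ independent samples from $P$, then $\mathbb E|A(\hat P)-A(P)|\le3\kappa^3/\sqrt n$.*

**Proof.** Let $\Delta=A(\hat P)-A(P)$. Then $|\Delta|^2/\kappa^2\le\|\Delta\|_{\hat P}^2+|\Gamma_P-\Gamma_{\hat P}|\,|\Delta|^2$. Lemma 3 and $|\Delta|\le2\kappa$ give

$$|\Delta|/\kappa^2\le\big|(\mathbb E_P-\mathbb E_{\hat P})\nabla\ell(A(P);z)\big|+2\kappa|\Gamma_P-\Gamma_{\hat P}|.$$

Each norm on the right is the error of a sample mean of vectors of norm at most one. Each therefore has expectation at most $1/\sqrt n$. □

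We also use the standard change-of-measure inequality, which follows from Cauchy–Schwarz. For every event $E$,

$$Q^{\otimes n}(E)^2\le P^{\otimes n}(E)\,(1+\chi^2(Q,P))^n\le P^{\otimes n}(E)\,e^{n\chi^2(Q,P)}.\tag{2}$$

**Lemma 5 (Dimension-free packing).** *Suppose that $\Gamma_{Q_i}\succeq\kappa^{-2}I$ and $\chi^2(Q_i,P)\le\rho^2s^2$ for $i=1,\dots,m$, and that the points $A(Q_i)$ are $h$-separated. Then $m\le K(s/h)$, where $K(t)=4\exp(148\kappa^6\rho^2t^2)$.*

**Proof.** We may assume $m\ge2$, so $h\le2\kappa$. Take $n=\lceil144\kappa^6/h^2\rceil\le148\kappa^6/h^2$. Let $E_i$ be the event that the empirical minimizer of $n$ samples is at distance less than $h/2$ from $A(Q_i)$. These events are disjoint. Lemma 4 and Markov's inequality give $Q_i^{\otimes n}(E_i)\ge1/2$. By (2), $P^{\otimes n}(E_i)\ge\frac14e^{-n\rho^2s^2}$. Summing over $i$ proves the claim. □

## B Proof of Theorem 1

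We show by induction that $|\theta^t-\theta_{\rm PS}|\le R_t$. For $t=0$ this is the diameter bound. Write $R=R_t$ and $\eta=|\theta'-\theta^t|$. By Lemma 1, $G$ is nonexpansive.

If $\eta>2R/9$, the parallelogram law gives $|\theta^{t+1}-\theta_{\rm PS}|^2\le R^2-\eta^2/4\le80R^2/81$.

Now suppose $\eta\le2R/9$ and $b\ne0$. Put $v=\theta_{\rm PS}-G(\theta')$, so that $|v|\le R$. Apply (1) with base point $\theta'$, first against $\theta_{\rm PS}$ and then against $\theta^t$:

$$|v|^2\le|v+b|\,|v|_S,\qquad |b|^2\le\eta|b|_S.\tag{3}$$

Since $\operatorname{tr}S\le1$, we have $0\preceq S\preceq I$. Thus $m=|b|_S$ satisfies $0<m\le|b|\le\eta$. Define

$$w=Sb/m,\qquad c=\langle v,w\rangle,\qquad e=|v|^2-|v|_S^2\ge0,$$

and note that $|w|\le1$. We show that $c\ge|v|-4\eta$.

The first inequality in (3) gives $2|v|^2\le|v+b|^2+|v|_S^2$, that is, $e\le2\langle v,b\rangle+|b|^2$. Cauchy–Schwarz for the form $I-S$ gives $\langle v,b\rangle\le cm+\sqrt e\,|b|$. Using $2\sqrt e\,|b|\le e/2+2|b|^2$ and $|b|^2\le\eta m$, we obtain

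$$0\le e\le(4c+6\eta)m.\tag{4}$$

Let $\lambda_1\ge\lambda_2$ be the two largest eigenvalues of $S$, with $\lambda_2=0$ if $d=1$. The trace bound gives $\lambda_2|v|^2\le(1-\lambda_1)|v|^2\le e$. The map $S^{1/2}$ multiplies squared areas by at most $\lambda_1\lambda_2$. Hence

$$|v|_S^2m^2-c^2m^2\le\lambda_1\lambda_2|v|^2|b|^2\le e\eta m.$$

By (4), $|v|_S^2\le c^2+(4c+6\eta)\eta$. Adding (4) and using $m\le\eta$,

$$|v|^2\le c^2+8c\eta+12\eta^2\le(c+4\eta)^2.$$

Inequality (4) also shows $c+4\eta>0$, so $c\ge|v|-4\eta$.

Projection does not increase the distance to $\theta_{\rm PS}$. Therefore

$$|\theta^{t+1}-\theta_{\rm PS}|^2\le\Big|v-\frac R9w\Big|^2\le\Big(|v|-\frac R9\Big)^2+\frac{8R\eta}{9}\le\frac{64+16}{81}R^2.\qquad\square$$

## C Proof of Theorem 2

Let $h_t=2\kappa2^{-t}$ and $n_t=\lceil9\kappa^44^t\rceil\le10\kappa^44^t$. We have $|\theta^0-\theta_{\rm PS}|\le h_0$. Condition on a history with $|\theta^{t-1}-\theta_{\rm PS}|\le h_{t-1}$.

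If the $n_t$ samples were drawn from $D(\theta_{\rm PS})$, their empirical minimizer would lie within $h_t$ of $\theta_{\rm PS}$ with probability at least $1/2$, by Lemma 4. Moreover,

$$n_t\,\chi^2(D(\theta_{\rm PS}),D(\theta^{t-1}))\le n_t\rho^2h_{t-1}^2\le160\kappa^6\rho^2.$$

By (2), the same event has probability at least $\frac14e^{-160\kappa^6\rho^2}\ge2^{-a}$ under $D(\theta^{t-1})$. Multiplying the conditional probabilities proves the first claim.

For the second, take the least $t\ge0$ with $(1+L)h_t\le\delta/2$, and make $J=\lceil3\cdot2^{at}\rceil$ independent runs. With probability at least $1-e^{-3}$, some endpoint has residual at most $\delta/2$. Estimate $G$ at each endpoint from $\lceil(120\kappa^3J/\delta)^2\rceil$ fresh samples. By Lemma 4, Markov's inequality and a union bound, all errors are at most $\delta/4$ with probability at least $9/10$. On these two events, the endpoint with the smallest estimated residual is $\delta$-stable. □

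## D Proof of Lemma 2

Inequality (1) places the near-stable set, as seen from each of its points, inside a cone around a $k$-dimensional subspace. The next lemma handles the dependence of this cone on the point.

**Lemma 6 (Varying cones).** *Let $k\ge1$ be an integer and $0<\tau<k+1$. Let $X$ be a finite $h$-separated subset of a Euclidean space such that:*

*(i) every $t$-separated subset of $X$ with diameter at most $R$ has at most $K_0(R/t)$ points;*

*(ii) each $y\in X$ has a matrix $S_y\succeq0$ with $\operatorname{tr}S_y\le\tau$ and $|y'-y|\le|y'-y|_{S_y}$ for all $y'\in X$.*

*Then $\#X\le C\max(1,\operatorname{diam}X/h)^k$, where $C$ depends only on $k$, $\tau$ and the function $K_0$.*

**Proof.** We may enlarge the ambient space so that its dimension exceeds $k$. Define $\mu,\alpha\in(0,1/3)$ by

$$\sqrt{\tau/(k+1)}=1-3\mu,\qquad \alpha=\mu/(1+\sqrt\tau).$$

Let $\mathcal S$ be the convex set of positive semidefinite matrices with trace at most $\tau$. We prove the following by induction on $j$.

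*Claim.* There is $C_j\ge1$ such that, if $Y\subset X$ and $S\in\mathcal S$ satisfy $|S_y-S|^2<j\mu^2$ for all $y\in Y$, then $\#Y\le C_j(s/h)^k$, where $s=\max(h,\operatorname{diam}Y)$.

The lemma follows by taking $S=0$ and $j>\tau^2/\mu^2$. For $j=0$ the set $Y$ is empty, and we take $C_0=1$. Now let $j\ge1$.

*Step 1: a cover of $Y$.* Call a pair of points with difference $v$ *bad* if $|v|_S<(1-2\mu)|v|$. Let $P$ be the orthogonal projection onto $k$ leading eigenvectors of $S$. The remaining eigenvalues are at most $\tau/(k+1)$, so $|v|_S\le\sqrt\tau|Pv|+(1-3\mu)|v|$. Every pair that is not bad therefore satisfies

$$|Pv|\ge\alpha|v|.\tag{5}$$

For $y\in Y$, let $t(y)$ be the distance to its farthest bad partner in $Y$, or $h$ if it has none. Then $h\le t(y)\le s$. Repeatedly choose an uncovered point $y_i$ with the largest value $t_i=t(y_i)$, and cover the set

$$Y_i=\{y\in Y:|y-y_i|\le\alpha t_i\}.$$

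Stop when $Y$ is covered. For $i<l$ we have $t_i\ge t_l$ and $|y_i-y_l|>\alpha t_i$.

*Step 2: the total size of the cover.* The earlier centers that form a bad pair with $y_l$ lie within $t_l$ of it and are $\alpha t_l$-separated. By (i) there are at most $K_0(2/\alpha)$ of them. We can therefore color the centers greedily with at most $K_0(2/\alpha)+1$ colors so that no bad pair shares a color.

Within one color, (5) gives $|Py_i-Py_l|\ge\alpha^2\max(t_i,t_l)$. The open $k$-dimensional balls with centers $Py_i$ and radii $\alpha^2t_i/2$ are thus disjoint, and they lie in a ball of radius $2s$. Comparing volumes and summing over colors,

$$\sum_it_i^k\le(K_0(2/\alpha)+1)\,(4s/\alpha^2)^k.\tag{6}$$

*Step 3: progress inside each piece.* If $y_i$ has no bad partner, then $Y_i$ is a single point. Otherwise let $y'$ be its farthest bad partner and put $u=(y'-y_i)/t_i$. For every $y\in Y_i$, hypothesis (ii) gives

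$$t_i|u|_{S_y}\ge|y'-y|-\sqrt\tau\,|y-y_i|\ge(1-\alpha-\sqrt\tau\alpha)t_i=(1-\mu)t_i.$$

All these matrices $S_y$ therefore lie in the closed convex set $\mathcal S'=\{S'\in\mathcal S:u^\top S'u\ge(1-\mu)^2\}$. On the other hand, $u^\top Su<(1-2\mu)^2$. The Frobenius distance from $S$ to $\mathcal S'$ is thus at least $\mu(2-3\mu)\ge\mu$.

Let $S'$ be the projection of $S$ onto $\mathcal S'$. For every $y\in Y_i$,

$$|S_y-S'|^2\le|S_y-S|^2-|S-S'|^2<(j-1)\mu^2.$$

Since $\operatorname{diam}Y_i\le t_i$, the induction hypothesis gives $\#Y_i\le C_{j-1}(t_i/h)^k$. This bound also holds when $Y_i$ is a single point. Summing and using (6) proves the claim with $C_j=(K_0(2/\alpha)+1)(4/\alpha^2)^kC_{j-1}$. □

**Proof of Lemma 2.** Choose $\xi\in(0,1/4)$ so small that

$$\tau=p\rho^2(1+\xi)^2/(1-4\xi)^2<k+1,$$

and set $B=(4+2\rho)\kappa/\xi$. Partition the compact set $\{\kappa^{-2}I\preceq\Gamma\preceq I\}$ of $p\times p$ matrices into finitely many classes, such that $\Gamma\preceq(1+\xi)^2\Gamma'$ for any two members of a class. The number of classes does not depend on $d$.

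Take a maximal $Bh$-separated subset of $Z_h\cap U$. It is finite, and the balls of radius $Bh$ around its points cover $Z_h\cap U$. It suffices to bound the part $X$ of this subset for which $\Gamma_{D(\theta)}$ lies in one class. Let $\|\cdot\|$ be the norm $\|\cdot\|_{\theta_0}$ for some $\theta_0\in X$. In this norm, $X$ is $h$-separated and has diameter at most $s$. We verify the hypotheses of Lemma 6 in this norm.

For distinct $\theta,\theta'\in X$, put $v=\theta'-\theta$ and $\Delta=G(\theta')-G(\theta)$. Then $|\Delta-v|\le2h\le|v|/2$.

For (i), consider a $t$-separated subset of $X$ with diameter at most $R$. In the norm $|\cdot|$, it has diameter at most $\kappa R$, and its images under $G$ are $t/2$-separated. Apply Lemma 5, taking for $P$ the distribution induced by one of its points. The subset has at most $K(2\kappa R/t)$ elements.

For (ii), inequality (1) implies $2\|\Delta\|_{\theta'}\le\|v\|_\theta+|\Delta|_{S(\theta)}$. Since $h\le\kappa\|v\|/B$,

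$$|v|_{S(\theta)}\ge2\|v\|_{\theta'}-\|v\|_\theta-(4+2\rho)h\ge(1-4\xi)\|v\|.$$

The form $S(\theta)/(1-4\xi)^2$ has trace at most $\tau$ relative to $\|\cdot\|$, so (ii) holds. Lemma 6 completes the proof. □

## E Proof of Theorem 3

### E.1 Candidates and degree

At any time, let $\mathcal V$ be the set of admissible maps that agree with $D$ at all models deployed so far. A *candidate* is a point of $\Theta$ that is stable for some member of $\mathcal V$. The set of candidates shrinks over time and always contains the true stable points. Our algorithm deploys only current candidates. This has two consequences.

**(F1)** *If $\theta'$ is deployed after $\theta$, then $|\theta'-\theta|\ge r(\theta)/(1+L)$.* Indeed, some admissible map has residual $r(\theta)$ at $\theta$ and residual zero at $\theta'$. Its residual is $(1+L)$-Lipschitz.

**(F2)** *A $t$-separated set of deployed models with diameter at most $R$ has at most $1+K(R/t)$ elements.* Let $\theta$ be the earliest of them. Each later one equals $A(Q)$ for some $Q$ with $\Gamma_Q\succeq\kappa^{-2}I$ and $\chi^2(Q,D(\theta))\le\rho^2R^2$. Lemma 5 applies.

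For a bounded open set $U\subset\mathbb R^{d\times p}$ with no candidate on $\partial U$, let $\deg U$ be the Brouwer degree of $\mathrm{id}-G\circ\Pi$ on $U$ at $0$. The zeros of this map are exactly the stable points. We use three standard properties of the degree: homotopy invariance, additivity over disjoint open subsets that contain all the zeros, and the existence of a zero when the degree is nonzero (Deimling, 1985, Chapter 1).

**(F3)** *The observed datasets determine $\deg U$.* Let $D'\in\mathcal V$ and $D_t=(1-t)D+tD'$ for $t\in[0,1]$. The divergence $\chi^2$ is jointly convex, while $\|v\|_P^2$ and $\Gamma_P$ are linear in $P$. Hence $D_t\in\mathcal V$. Its retraining map $G_t$ is $L$-Lipschitz, and Lemma 3 gives $|G_t(\theta)-G_{t'}(\theta)|\le2\kappa^2|t-t'|$. Thus $\mathrm{id}-G_t\circ\Pi$ is a continuous homotopy with no zero on $\partial U$. All members of $\mathcal V$ therefore give the same degree.

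### E.2 The algorithm

The algorithm halts as soon as it deploys a $\delta$-stable model. It maintains an open set $U$ and a number $s\ge\operatorname{diam}U$, such that $\partial U$ contains no candidate and $\deg U\ne0$.

Initially, $U$ is the open ball of radius $3\kappa$ around a point $\theta_0\in\Theta$, and $s=6\kappa$. The straight homotopy from $G\circ\Pi$ to the constant $\theta_0$ takes values in $\Theta\subset U$, so $\deg U=1$. Each round has three steps, and all choices of candidates follow a fixed rule.

1. **Cover.** While some candidate in $U$ has distance at least $s/8$ from all centers chosen in this round, deploy it and make it a center.
2. **Cut.** Let $m=\lceil s/\delta\rceil$, and draw $R$ uniformly from $\{(1+i/m)s/8:1\le i\le m\}$. Let $B_1,B_2,\dots$ be the open balls of radius $R$ around the centers. While $W=U\cap\bigcup_i\partial B_i$ contains a candidate, deploy one.
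3. **Select.** Let $U_i=(U\cap B_i)\setminus\bigcup_{l<i}\overline{B_l}$. Replace $U$ by some $U_i$ of nonzero degree, and replace $s$ by $s/2$.

By (F2), Step 1 makes at most $1+K(8)$ deployments. Step 2 terminates by (F1) and compactness.

After Step 2, the disjoint open sets $U_i$ contain all candidates in $U$. Their boundaries lie in $\partial U\cup W$, so they contain no candidate. By additivity, some $U_i$ has nonzero degree, and by (F3) the learner can identify it. Its diameter is at most $s/2$, so the invariant is preserved.

The set $U$ always contains a stable point. Hence

$$r(\theta)\le(1+L)s\qquad\text{for all }\theta\in U\cap\Theta.\tag{7}$$

Once $s\le\delta/(1+L)$, the first deployment of the round ends the algorithm. There are therefore $O(\log(1/\delta))$ rounds.

### E.3 Counting deployments

Condition on the history up to the end of Step 1 of a round. For $h=2\delta,4\delta,8\delta,\dots$, say that a model has *level $h$* if $h/2<r(\theta)\le h$. Every deployed model except the last has a level. By (7), only levels $h<2(1+L)s$ occur in this round.

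Fix such an $h$. Lemma 2 covers $Z_h\cap U$ by $O((s/h)^k)$ balls of radius $Ch$, and this cover does not depend on $R$. One of these balls meets a given sphere $\partial B_i$ only if $R$ lies in a fixed interval of length $2Ch$. The possible values of $R$ have spacing at most $\delta\le h$, so this event has probability $O(h/s)$. There are $O(1)$ spheres. The expected number of balls that meet $W$ is thus $O((s/h)^{k-1})$.

By (F1), the deployed models of level $h$ are $h/(2+2L)$-separated. By (F2), each ball contains $O(1)$ of them. The expected cost of the round is therefore

$$O\Big(1+\sum_{h}(s/h)^{k-1}\Big),$$

where the sum runs over the levels below $2(1+L)s$. This is $O(\log(1/\delta))$ for $k=1$, and $O(1+(s/\delta)^{k-1})$ for $k\ge2$.

Since $s$ halves in each round, the total expected cost is $O(\log^2(1/\delta))$ or $O(\delta^{-(k-1)})$, respectively. Stopping at three times this bound gives success probability at least $2/3$, by Markov's inequality. □

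## F Proof of Theorem 4

**Lemma 7 (Embedding a fixed-point problem).** *Let $\pi_1,\dots,\pi_d>0$ sum to one, and let $\phi_1,\dots,\phi_d\in\mathbb R^p$ be unit vectors with $\sum_i\pi_i\phi_i\phi_i^\top=I/p$. Let $\Lambda<p\rho^2$. There are $s>0$, a loss and a set $\Theta=\{\theta(u):u\in[-1,1]^d\}$ with the following property. For every self-map $T$ of $[-1,1]^d$ with*

$$\sum_i\frac{(T_i(u)-T_i(u'))^2}{\pi_i}\le\Lambda|u-u'|^2\quad\text{for all }u,u',\tag{8}$$

*there is an admissible $D$ with $G(\theta(u))=\theta(T(u))$ and $r(\theta(u))=s|T(u)-u|$. Moreover, $D(\theta(u))$ is a fixed function of $T(u)$.*

**Proof.** Let $\theta(u)=s\sum_iu_ie_i\phi_i^\top$ and $\lambda=1-s\sqrt d$. Take $x\in\{1,\dots,d\}$, $\phi(x)=\phi_x$ and $\ell(\hat y,y)=\frac12|\hat y-y|^2$. Define $D(\theta(u))$ by

$$\Pr(x=i,\ y=\pm\lambda e_i)=\frac{\pi_i}{2}\big(1\pm b_i(u)\big),\qquad b_i(u)=\frac{s\,T_i(u)}{p\lambda\pi_i}.$$

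As $s\to0$, we have $\lambda\to1$ and $b_i\to0$ uniformly in $T$ and $u$. So for small $s$ these are probabilities. Gradients in the prediction have norm at most $s\sqrt d+\lambda=1$, and $\Gamma=I/p$. Thus Assumptions 2–4 hold.

The unconstrained risk minimizer is $p\,\mathbb E[y\phi^\top]=\theta(T(u))$, which lies in $\Theta$. The matrices $e_i\phi_i^\top$ are orthonormal, which gives the formula for $r$. Finally,

$$\chi^2\big(D(\theta(u')),D(\theta(u))\big)=\sum_i\frac{\pi_i(b_i(u')-b_i(u))^2}{1-b_i(u)^2}\le(1+o(1))\,\frac{\Lambda}{p}\cdot\frac{s^2|u-u'|^2}{p}.$$

The last factor is $\|\theta(u')-\theta(u)\|_{\theta(u)}^2$. Since $\Lambda/p<\rho^2$, Assumption 1 holds once $s$ is small enough in terms of $\pi,\Lambda,p,\rho$. □

It therefore suffices to bound the number of queries to $T$ needed to reach residual $\delta/s$.

The lemma also justifies the comparison made after Theorem 1. Take $d=p=1$ and $T(u)=\rho_0u$ with $0<\rho_0<\rho\le1$. Starting from $u_0=1$, every ARM with nonnegative weights has $u_t\ge\rho_0\min_{i<t}u_i\ge\rho_0^t$.

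### F.1 Locks and the proof of (a)

We construct a scalar contraction whose fixed point can be learned only a few digits at a time. Fix $0<q\le1/4$, $0<a\le1$ and independent uniform signs $\sigma_1,\dots,\sigma_n$. For $0\le j\le n$, define

$$c_j=a\sum_{l=1}^j\sigma_lq^l,\qquad I_j=(c_j-aq^j,\ c_j+aq^j).$$

Each $I_j$ lies in the middle half of $I_{j-1}$. The two values of $\sigma_j$ give disjoint intervals $I_j$. With $\zeta(t)=\min\{1,(2-2t)_+\}$ and $w=aq^n$, a *lock* is the pair of functions

$$F(v)=a\sum_{j=1}^n\sigma_jq^j\,\zeta\Big(\frac{|v-c_{j-1}|}{aq^{j-1}}\Big),\qquad\omega(v)=(w-|v-c_n|)_+ .$$

The $j$th term of $F$ has nonzero slope only on $I_{j-1}$ minus its middle half, and these sets are disjoint. Hence $F$ is $2q$-Lipschitz. Also $|F|\le2aq$ and $F(c_n)=c_n$. It follows that

$$|F(v)-v|\ge|v-c_n|/2.\tag{9}$$

A *probe* at $v$ reveals $\sigma_j$ for each $j$ with $v\in I_{j-1}$, in increasing order of $j$. It determines $F(v)$ and $\omega(v)$. Call the lock *open* once all $n$ signs are revealed. A probe with $\omega(v)>0$ opens it.

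Each newly revealed sign ends the probe with conditional probability at least $1/2$. So, conditionally on the past, a probe reveals at most two new signs in expectation.

To prove (a), take $d=p$, $\phi_i=e_i$, uniform $\pi$, $a=1$ and $q<\rho/2$. The map $T(u)=(F(u_1),0,\dots,0)$ satisfies (8) with $\Lambda=4pq^2<p\rho^2$. Choose the largest $n$ with $sw/2>\delta$, so that $n=\Theta(\log(1/\delta))$. By (9), probing a $\delta$-stable output opens the lock. An algorithm with $N$ deployments therefore succeeds with probability at most $2(N+1)/n$. □

### F.2 Proof of (b)

Let $m=2^n$. For $i=-m,\dots,m$, take independent locks $(F_i,\omega_i)$ with $a=1/m$, and set $\psi_i(u)=\zeta(|mu-i|)$. At each $u\in[-1,1]$, some $\psi_i(u)$ equals one, and at most one $\psi_i(u)$ of each parity is nonzero. Draw $i^*$ uniformly from $\{-m,\dots,m\}$, independently of the locks.

Write a point of $[-1,1]^3$ as $(u,v_0,v_1)$, and let $\operatorname{clip}(t,H)$ be the projection of $t$ onto $[-H,H]$. Define $T=(T_*,T_0,T_1)$ by

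$$T_e=\sum_{i\equiv e\ (\mathrm{mod}\ 2)}\psi_i(u)F_i(v_e)\qquad(e=0,1),$$

$$T_*=u+q\operatorname{clip}(i^*/m-u,\,H),\qquad H=\max_i\,\psi_i(u)\,\omega_i(v_{i\bmod2}).$$

*Admissibility.* The value $T_*$ lies between $u$ and $i^*/m$, and $|T_e|\le1$, so $T$ maps the cube to itself. Each $T_e$ is $4q$-Lipschitz in $u$ and $2q$-Lipschitz in $v_e$, hence $5q$-Lipschitz. The function $H$ is $2$-Lipschitz, so $T_*$ is $(1+2q)$-Lipschitz.

With $\phi_i=1$ and $\pi=(1-2q,q,q)$, condition (8) holds for

$$\Lambda=\frac{(1+2q)^2}{1-2q}+50q.$$

Since $\rho>1$, we can fix $q$ so that $\Lambda<\rho^2$. Choose the largest $n$ with $sqw/4>\delta$. As $w=(q/2)^n$, we have $n=\Theta(\log(1/\delta))$.

*A correct output identifies $i^*$.* Suppose a point has $T$-residual below $qw/4$. Choose $i$ with $\psi_i(u)=1$. By (9), $\omega_i(v_{i\bmod2})>w/2$, so $H>w/2$. The first coordinate of the residual then forces $|u-i^*/m|<w/4<1/(2m)$.

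*Information about $i^*$ requires an open lock.* Answer each query by probing, at $v_{i\bmod 2}$, the at most two locks with $\psi_i(u)>0$. When lock $i$ first opens, also reveal the hint $\operatorname{clip}(i^*-i,2)$, which takes five values.

These answers determine $T$ at the query. They clearly determine $T_0$, $T_1$ and $H$. If $H=0$, then $T_*=u$. If $H>0$, then some lock $i$ with $|u-i/m|<1/m$ is open. Its hint either gives $i^*$ exactly, or gives the sign of $i^*/m-u$ and shows that $|i^*/m-u|>1/m\ge H$.

*Counting.* With $N$ queries, the expected number of revealed signs is at most $4N$. So, with probability at least $3/4$, at most $J=16N/n$ locks are opened.

Fix all signs and the algorithm's random choices. The run then depends on $i^*$ only through the hints. At most $5^J$ different runs receive at most $J$ hints, and each is correct for at most one value of $i^*$. The success probability is therefore at most

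$$\frac14+\frac{5^{J}}{2m+1}.$$

For this to reach $2/3$ we need $J=\Omega(\log m)=\Omega(n)$. Hence $N=\Omega(n^2)$. □

### F.3 Proof of (c)

We use Theorem 2.2 of Chen and Teng (2007). It concerns functions $\Psi:\{1,\dots,n\}^k\to\{0,\pm e_1,\dots,\pm e_k\}$ such that $x+\Psi(x)$ always lies in the grid, and $\|\Psi(x)-\Psi(x')\|_\infty\le1$ whenever $\|x-x'\|_\infty\le1$. Every such function has a zero. For fixed $k\ge2$, every randomized algorithm that finds a zero needs $\Omega(n^{k-1})$ expected queries on some such function.

Extend $\Psi$ multilinearly to $[1,n]^k$. The extension is $2\sqrt k$-Lipschitz and can be evaluated with $2^k$ queries. The vertices of a unit cell never carry both $e_i$ and $-e_i$. Hence $\|\Psi\|_1=1$ throughout any cell that has no zero vertex.

For $0<q\le1$, convexity shows that $x\mapsto x+q\Psi(x)$ maps the cube to itself. Rescale it to a self-map $T$ of $[-1,1]^k$. Then $T$ is $(1+2q\sqrt k)$-Lipschitz. Its residual is at least $2q/(n\sqrt k)$ on every cell without a zero vertex.

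Since $k\ge p$, there are unit vectors $\phi_1,\dots,\phi_k\in\mathbb R^p$ with $\frac1k\sum_i\phi_i\phi_i^\top=I/p$. An orthonormal basis works for $k=p$, and a harmonic frame works for $k>p$ (Goyal et al., 2001). For $p=1$ we take $\phi_i=1$. With uniform $\pi$, condition (8) holds for $\Lambda=k(1+2q\sqrt k)^2$. Since $k<p\rho^2$, we can fix $q$ so that $\Lambda<p\rho^2$.

Choose the largest $n$ with $2sq/(n\sqrt k)>\delta$. A $\delta$-stable output then lies in a cell with a zero vertex, which $2^k$ further queries find and verify. Repeating an $N$-deployment algorithm until it succeeds thus finds a zero with $O(2^k(N+1))$ expected queries. Therefore $N=\Omega(n^{k-1})=\Omega(\delta^{-(k-1)})$. □

## G Limitations

When $\rho\ge1$ and $p\rho^2$ is an integer, our bounds do not match, except at $\rho=1$ in the parametric case. Theorem 3 counts deployments with exact access to distributions, and we do not claim that its candidates or degrees can be computed efficiently. Its constant is large and grows as $p\rho^2$ approaches the next integer. Theorem 2 needs only samples and an empirical risk minimizer, but its exponent is not optimal. Our algorithms lie outside the ARM class, and we do not show that affine weights alone attain these rates. Finally, $N(\delta)$ is a worst case over $d$, so problems with small $d$ can be easier.
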